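# A Minimum Cut Period Assignment Algorithm with Performance Ratio 18/13

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real-time task graph, the period of a producer must divide the periods of its consumers, and every output task has a maximum period. Ryu and Hong showed how to choose integer periods under these constraints with at most twice the optimal utilization. If real periods are allowed, power-of-two rounding gives the ratio $1/\ln 2\approx1.4427$. No algorithm that makes all output periods pairwise harmonic can guarantee less.

This paper gives a deterministic polynomial time algorithm that passes this barrier. For every acyclic task graph with integer periods, one minimum cut computation yields a utilization less than $18/13\approx1.3846$ times the optimum. The guarantee tends to $1/(2\ln\frac32)\approx1.2332$ as the smallest maximum period grows, and a variant achieves that guarantee for real periods. We also show that the integer problem has no polynomial time approximation scheme unless P = NP, even if no maximum period exceeds 5.

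## 1 Introduction

The designer of a periodic real-time system has to decide how often each task runs. Long periods save processor time, but control quality limits the periods of the output tasks, and regular data flow requires each producer's period to divide those of its consumers. A producer shared by several outputs therefore ties their periods together. The period assignment problem asks for periods that meet these requirements with the least utilization.

The problem comes from the design methodology of Gerber, Hong and Saksena [4]. Ryu and Hong [12] gave an algorithm with performance ratio 2. It places the periods of the output tasks on one divisibility chain and gives every other task the greatest common divisor of its consumers' periods. We know of no better published ratio for general task graphs with integer periods.

Related rounding problems have been studied for independent tasks. Chan and Chin [3] round periods down to structured sets for pinwheel scheduling. The scheduler Sr of Han, Lin and Hou [5] rounds them down to numbers $r2^j$, with a suitable real base $r$, and increases utilization by a factor of at most $1/\ln2$. This rounding is monotone, so it also gives the ratio $1/\ln2$ for task graphs with real periods. Bhat and Rajkumar [2] search for the best integer periods of the form $rb^j$. Mohaqeqi et al. [10] study complexity and approximation when all periods are required to be pairwise harmonic. In a task graph, however, the optimum need not be pairwise harmonic, and even the best single chain can lose a factor approaching $1/\ln2$ (Theorem 5).

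In this paper, we use all periods of the form $2^a3^b$. We show that the best assignment of this form is given by a minimum cut. We then show that any feasible assignment can be rounded to this form at small cost without breaking a divisibility relation. The rounding appears only in the analysis, where it is applied to the unknown optimum. With $\kappa=1/(2\ln\frac32)$, the guarantees are as follows.

| periods | earlier ratio | this paper |
|---|---|---|
| integer | $2$ [12] | $18/13<1.385$ (Theorem 2) |
| integer, all maximum periods at least $M(\varepsilon)$ | $2$ [12] | $\kappa+\varepsilon$ (Theorem 3) |
| real | $1/\ln2>1.442$, from [5] | $\kappa<1.234$ (Theorem 4) |

Several of our tools are standard. Encoding ordered labels by chains of nodes in a cut network is described by Ishikawa [7] and by Schlesinger and Flach [13]. Complementing variables to obtain a cut function is also well known; see [8]. Averaging over a randomly shifted geometric grid comes from power-of-two inventory policies [11, 14], and the random threshold in Theorem 3 is a shifting argument in the style of [6]. Our contribution is the use of two primes in this problem and the divisibility-preserving roundings that bound its cost.

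Section 2 defines the problem and Section 3 presents the algorithm. Section 4 proves the performance bounds. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Problem Formulation

We use the model of [12]. The input is a directed acyclic graph $G(V,E)$ on tasks $p_1,\dots,p_n$. Task $p_i$ has a positive rational execution time $e_i$ and is to receive a positive integer period $T_i$. An edge $p_i\to p_j$ imposes the *harmonicity constraint* $T_i\mid T_j$.

A task without outgoing edges is a *tail task*. Each tail task has a positive integer maximum period $u_i$, which imposes the *range constraint* $T_i\le u_i$. For any other task, let $u_i$ be the least maximum period of a tail task reachable from it. Every feasible assignment then satisfies $T_i\le u_i$ for all $i$. Numbers are given in binary.

| notation | description |
|---|---|
| $u_{\min},\ u_{\max}$ | The smallest and largest of the $u_i$. |
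| $U(T)$ | The utilization $\sum_i e_i/T_i$. |
| $U_{opt},\ U_{alg}$ | The optimal utilization and that of our algorithm. |
| $\nu_q(m)$ | The exponent of the prime $q$ in $m$. |
| $\kappa$ | The constant $1/(2\ln\frac32)=1.23315\ldots$ |

The problem is the following.

> Given $G$, the execution times and the maximum periods, find an assignment $T$ of least utilization that satisfies all harmonicity and range constraints.

Periods are integers unless stated otherwise. In the *real version*, maximum periods are positive rationals, periods are arbitrary positive reals, and $T_i\mid T_j$ means that $T_j/T_i$ is an integer.

## 3 Period Assignment Algorithm

Call an integer *smooth* if it equals $2^a3^b$ with integers $a,b\ge0$. Call an assignment smooth if all its periods are smooth. The algorithm finds the best feasible smooth assignment.

### 3.1 A Network for Smooth Periods

Let $L=\lfloor\log_2u_{\max}\rfloor+1$. A feasible smooth period is $T_i=2^{a_i}3^{b_i}$ with $0\le a_i,b_i<L$. For $q\in\{2,3\}$ put
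$$w_q(j)=q^{1-j}-q^{-j}\quad(1\le j<L),\qquad w_q(L)=q^{1-L}.$$
These weights are positive, and
$$\sum_{j=a+1}^{L}w_q(j)=q^{-a}\qquad(0\le a<L).\tag{1}$$

The network has a source $s$, a sink $t$, and nodes $X_{i,j}$ and $Z_{i,j}$ for $1\le i\le n$ and $0\le j\le L$. The source side $S$ of a cut will describe periods by the rule
$$X_{i,j}\in S\iff a_i\ge j,\qquad Z_{i,k}\in S\iff b_i<k.\tag{2}$$
The two exponents are encoded in opposite directions. This allows both the range constraints and the utilization to be expressed by arcs. There are four kinds of arcs.

- **Order arcs:** $s\to X_{i,0}$, $s\to Z_{i,L}$, $X_{i,L}\to t$ and $Z_{i,0}\to t$, together with $X_{i,j+1}\to X_{i,j}$ and $Z_{i,j}\to Z_{i,j+1}$ for $0\le j<L$.
- **Harmonicity arcs:** $X_{i,j}\to X_{r,j}$ and $Z_{r,j}\to Z_{i,j}$, for each edge $p_i\to p_r$ and each $j$.
- **Range arcs:** $X_{i,j}\to Z_{i,k}$ whenever $2^j3^k>u_i$.
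- **Cost arcs:** $Z_{i,k}\to X_{i,j}$ with capacity $e_iw_2(j)w_3(k)$, for $1\le j,k\le L$.

Arcs of the first three kinds have infinite capacity.

### 3.2 Optimal Smooth Assignment

**Period Assignment Algorithm**

1. Build the network of Section 3.1.
2. Compute the source side $S$ of a minimum $s$–$t$ cut.
3. Let $a_i=\max\{j:X_{i,j}\in S\}$ and $b_i=\max\{k:Z_{i,k}\notin S\}$.
4. Return $T_i=2^{a_i}3^{b_i}$ for $1\le i\le n$.

**Theorem 1.** *The algorithm runs in polynomial time and returns an assignment of least utilization among the feasible smooth assignments.*

*Proof.* No order arc leaves $S$ exactly when $S$ has the form (2) for some $a_i,b_i\in\{0,\dots,L-1\}$. Consider such a set $S$.

No harmonicity arc of the edge $p_i\to p_r$ leaves $S$ exactly when $a_i\le a_r$ and $b_i\le b_r$, that is, when $T_i\mid T_r$. A range arc $X_{i,j}\to Z_{i,k}$ leaves $S$ exactly when $j\le a_i$ and $k\le b_i$. Hence no range arc of $p_i$ leaves $S$ exactly when $T_i\le u_i$. The finite cuts therefore correspond to the feasible smooth assignments. There is at least one, since all periods may be set to 1.

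A cost arc $Z_{i,k}\to X_{i,j}$ leaves $S$ exactly when $j>a_i$ and $k>b_i$. By (1), the capacity of a finite cut is
$$\sum_i e_i\sum_{j>a_i}w_2(j)\sum_{k>b_i}w_3(k)=\sum_i\frac{e_i}{2^{a_i}3^{b_i}}=U(T).$$

The network has $O(nL)$ nodes and $O(nL^2+|E|L)$ arcs, and its finite capacities are rationals of polynomial length. A minimum cut can thus be found in polynomial time. ∎

## 4 Algorithm Analysis

By Theorem 1, every feasible smooth assignment gives an upper bound on $U_{alg}$. We obtain such assignments by rounding an optimal one.

Call a map $F$ from the positive integers to the smooth integers *harmonic* if $m\mid m'$ implies $F(m)\mid F(m')$. If $F$ is harmonic and $F(m)\le m$ for all $m$, then applying $F$ to every period preserves feasibility.

### 4.1 Rounding with a Prescribed Number of Prime Factors

We fix the number of prime factors of the rounded value, and then adjust its size by exchanging factors 2 for factors 3. Each exchange changes the value by a factor of only $3/2$.

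For a prime $q$ let $\ell(q)=\lceil\log_3q\rceil$, and extend $\ell$ to all positive integers by $\ell(km)=\ell(k)+\ell(m)$. Every prime satisfies
$$2^{\ell(q)}\le q\le3^{\ell(q)}.$$
Indeed, the lower bound is immediate for $q=2,3,5,7$. For larger primes, $\ell(q)\ge3$ and $q>3^{\ell(q)-1}\ge2^{\ell(q)}$. Define
$$y(m)=m/2^{\ell(m)},\qquad x(m)=\log_{3/2}y(m).$$
Then
$$y(km)=y(k)y(m),\qquad x(km)=x(k)+x(m),\qquad 0\le x(m)\le\ell(m).$$
Since $\ell(k)$ is an integer, every real $\xi$ satisfies
$$0\le\lfloor\xi+x(k)\rfloor-\lfloor\xi\rfloor\le\ell(k).\tag{3}$$

For $\theta\in[0,1)$ and $\beta=(2/3)^\theta$, put
$$f_\beta(m)=2^{\ell(m)}(3/2)^{\lfloor x(m)+\theta\rfloor}.$$

**Lemma 1.** *The map $f_\beta$ is harmonic, and $1\le m/(\beta f_\beta(m))<3/2$ for every $m$. If $\theta$ is uniform on $[0,1)$, the expectation of $m/(\beta f_\beta(m))$ is $\kappa$ for every $m$.*

*Proof.* By (3), $f_\beta(km)/f_\beta(m)=2^{\ell(k)-d}3^d$ for an integer $d$ with $0\le d\le\ell(k)$. Since $f_\beta(1)=1$, all values are smooth integers and the map is harmonic.

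The quotient $m/(\beta f_\beta(m))$ equals $(3/2)^\phi$, where $\phi$ is the fractional part of $x(m)+\theta$. If $\theta$ is uniform, so is $\phi$, and $\int_0^1(3/2)^\phi\,d\phi=\kappa$. ∎

### 4.2 The Worst Case Bound

The map $f_1$ already shows that $U_{alg}<\frac32U_{opt}$. We cannot average over $\beta$ directly, because $\beta f_\beta(m)$ need not be an integer. We instead obtain a shifted grid by using one more prime factor, and repair the few values at which this is too costly.

**Lemma 2.** *There are harmonic maps $f,g_1,g_2$ such that every positive integer $m$ satisfies $f(m),g_1(m),g_2(m)\le m$ and*
$$\frac{18m}{f(m)}+\frac{7m}{g_1(m)}+\frac{m}{g_2(m)}<36.\tag{4}$$

*Proof.* It suffices to construct the maps on the integers coprime to 6. The extension $F(2^a3^bm)=2^a3^bF(m)$ preserves all the required properties. Throughout this proof, $m$ and $k$ are coprime to 6. We take $f=f_1$.

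**Step 1: the integers with $y(m)<2$.** The primes $q\ge5$ with $y(q)<2$ are $5,7,11,13,29,31$. Indeed, the other primes with $\ell(q)=3$ have $y(q)\ge17/8$, and the other primes with $\ell(q)=4$ have $y(q)\ge37/16$. If $\ell(q)\ge5$, then $y(q)>3^{\ell(q)-1}/2^{\ell(q)}\ge81/32$.

Since $y$ is multiplicative and at least 1, taking products gives the complete list of the $m$ with $y(m)<2$. In increasing order of $y$, it is:

| $m$ | 1 | 5 | 11 | 25 | 13 | 55 | 7 | 29 | 121 | 31 | 125 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $y(m)$ | $1$ | $\frac54$ | $\frac{11}8$ | $\frac{25}{16}$ | $\frac{13}8$ | $\frac{55}{32}$ | $\frac74$ | $\frac{29}{16}$ | $\frac{121}{64}$ | $\frac{31}{16}$ | $\frac{125}{64}$ |

**Step 2: a second map.** Define
$$g(m)=\begin{cases}2^{\ell(m)}&\text{if }y(m)<2,\\[2pt] 2^{\ell(m)+1}(3/2)^{\lfloor\log_{3/2}(y(m)/2)\rfloor}&\text{if }y(m)\ge2.\end{cases}$$
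Clearly $g(m)\le m$ and $g(1)=1$. We check that $g(km)/g(m)$ is always a smooth integer.

- If $y(km)<2$, the quotient is $2^{\ell(k)}$.
- If $y(m)\ge2$, the claim follows from (3), as in Lemma 1.
- If $y(m)<2\le y(km)$, the quotient is $2^{\ell(k)+1-d}3^d$ with $d=\lfloor\log_{3/2}(y(km)/2)\rfloor$. Here $0\le d\le x(k)\le\ell(k)$.

Thus $g$ is harmonic. The quotient $g(m)/2^{\ell(m)}$ equals $1$, $2$ or $3$ when $y(m)$ lies in $[1,2)$, $[2,3)$ or $[3,\frac92)$, respectively. From the definition we also have
$$\begin{aligned}&\nu_2(g(m))\le\ell(m)+1\ \text{ always},&&\nu_2(g(m))\ge\ell(m)\ \text{ if }y(m)<\tfrac92,\\ &\nu_3(g(m))\ge1\iff y(m)\ge3,\qquad&&\nu_3(g(m))\ge2\iff y(m)\ge\tfrac92.\end{aligned}\tag{5}$$

**Step 3: the repairs.** Let
$$\begin{aligned}A&=\{29,145,319,377,725\},\\ B&=\{31,155,341,\ 121,605,1331,\ 125,625,1375\},\\ C&=\{3025,15125,33275\}.\end{aligned}$$
These sets have the following descriptions.

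- $A$ consists of all multiples of 29 with $y<3$.
- $B\cup\{3025\}$ consists of all multiples of 31, 121 or 125 with $y<3$.
- $C$ consists of all multiples of 3025 with $y<9/2$.

To check this, write the multiple as $29k$, $31k$, $121k$, $125k$ or $3025k$. The respective conditions are that $y(k)$ be less than $\frac{48}{29}$, $\frac{48}{31}$, $\frac{192}{121}$, $\frac{192}{125}$ or $\frac{4608}{3025}$. By Step 1, each condition admits $k=1,5,11$. The only further solutions are $k=13,25$ for the first and $k=25$ for the third.

Define
$$g_1(m)=\begin{cases}\frac32\cdot2^{\ell(m)}&m\in B,\\ \frac94\cdot2^{\ell(m)}&m\in C,\\ g(m)&\text{otherwise,}\end{cases}\qquad g_2(m)=\begin{cases}\frac32\cdot2^{\ell(m)}&m\in A,\\ g(m)&\text{otherwise.}\end{cases}$$
The new values are smooth integers. They are at most $m$, because $y\ge3/2$ on $A\cup B$ and $y\ge9/4$ on $C$. The bound $\nu_2(g_i(m))\le\ell(m)+1$ still holds for every $m$.

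**Step 4: $g_1$ and $g_2$ are harmonic.** Fix $i\in\{1,2\}$. Call $m$ *repaired* if it lies in $B\cup C$ (for $i=1$) or in $A$ (for $i=2$). It suffices to show that $g_i(m)\mid g_i(qm)$ for each prime $q\ge5$. If neither $m$ nor $qm$ is repaired, this is Step 2. Three cases remain.

(a) *$m$ is repaired and $qm$ is not.* By (5),
$$\nu_2(g_i(m))<\ell(m)\le\nu_2(g(m))\le\nu_2(g(qm)).$$
The descriptions in Step 3 give $y(qm)\ge3$, and $y(qm)\ge9/2$ if $m\in C$. By (5) again, $\nu_3(g_i(m))\le\nu_3(g(qm))$.

(b) *$qm$ is repaired and lies in $A\cup B$.* Since $y(q)\ge5/4$, we have $y(m)<12/5$. So $m\notin C$, and $\nu_3(g_i(m))\le1=\nu_3(g_i(qm))$. Since $\ell(q)\ge2$,
$$\nu_2(g_i(qm))=\ell(m)+\ell(q)-1\ge\ell(m)+1\ge\nu_2(g_i(m)).$$

(c) *$i=1$ and $qm\in C$.* Since $y(m)<9/2$, we have $\nu_3(g_1(m))\le2=\nu_3(g_1(qm))$. The prime $q$ is 5 or 11. If $q=11$, then $\nu_2(g_1(qm))=\ell(m)+1$, which suffices.

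If $q=5$, then $\nu_2(g_1(qm))=\ell(m)$ and $m\in\{605,3025,6655\}$. The first two of these are repaired, and $y(6655)=6655/2048$ lies in $[3,\frac92)$. In all three cases $\nu_2(g_1(m))\le\ell(m)$.

**Step 5: inequality (4).** First let $m\notin A\cup B\cup C$. Put $h=m/f(m)\in[1,\frac32)$ and $h'=m/g(m)$. The left side of (4) is $18h+8h'$.

Suppose $y(m)\ge2$. Then $h'$ is the unique number in $[1,\frac32)$ of the form $(h/2)(3/2)^d$ with $d$ an integer.

- If $h<4/3$, then $h'=9h/8$ and $18h+8h'=27h<36$.
- If $h\ge4/3$, then $h'=3h/4$ and $18h+8h'=24h<36$.

Suppose $y(m)<2$. Then $h'=y(m)$, and Step 1 leaves two cases.

- If $m\in\{1,5,11\}$, then $h=y(m)\le11/8$ and $18h+8h'=26y(m)\le35.75$.
- If $m\in\{25,13,55,7\}$, then $h=\frac23y(m)$ and $18h+8h'=20y(m)\le35$.

The next table covers $A\cup B\cup C$. Its columns $f,g_1,g_2$ give the values of the maps divided by $2^{\ell(m)}$.

| $m$ | range of $y=y(m)$ | $f$ | $g_1$ | $g_2$ | left side of (4) |
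|---|---|---|---|---|---|
| 29 | $(1.5,\ 1.82)$ | $3/2$ | $1$ | $3/2$ | $\frac{59}3y<35.8$ |
| 145, 319, 377, 725 | $(2.25,\ 2.95)$ | $9/4$ | $2$ | $3/2$ | $\frac{73}6y<35.9$ |
| 31, 121, 125 | $(1.5,\ 2)$ | $3/2$ | $3/2$ | $1$ | $\frac{53}3y<35.4$ |
| 155, 341, 605, 625, 1331, 1375 | $(2.25,\ 2.7)$ | $9/4$ | $3/2$ | $2$ | $\frac{79}6y<35.6$ |
| 3025 | $(2.25,\ 3)$ | $9/4$ | $9/4$ | $2$ | $\frac{209}{18}y<34.9$ |
| 15125, 33275 | $(3.375,\ 4.07)$ | $27/8$ | $9/4$ | $3$ | $\frac{79}9y<35.8$ |

This proves (4) for every $m$. ∎

The main theorem now follows.

**Theorem 2.** *For every instance of the integer period assignment problem,*
$$U_{alg}<\frac{18}{13}\,U_{opt}.$$

*Proof.* Let $T$ be optimal. Applying $f$, $g_1$ or $g_2$ to all its periods gives three feasible smooth assignments. By Theorem 1, $U_{alg}$ is at most the utilization of each, and hence at most any weighted average of the three. By Lemma 2,
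$$U_{alg}\le\frac1{26}\sum_ie_i\left(\frac{18}{f(T_i)}+\frac7{g_1(T_i)}+\frac1{g_2(T_i)}\right)<\frac{36}{26}\sum_i\frac{e_i}{T_i}=\frac{18}{13}U_{opt}.\qquad∎$$

### 4.3 Large Maximum Periods and Real Periods

When all maximum periods are large, the factor $\beta$ of Lemma 1 can be imitated by ratios of powers of 2 and 3. No assumption is needed on the optimal periods themselves, some of which may be small.

**Theorem 3.** *For every $\varepsilon>0$ there is a number $M$, depending only on $\varepsilon$, such that $U_{alg}\le(\kappa+\varepsilon)U_{opt}$ for every integer instance with $u_{\min}\ge M$.*

*Proof.* Fix $\delta\in(0,1)$ with $2\delta\kappa\le\varepsilon$. Since $\log_23$ is irrational, the numbers $3^j/2^k$ with $j,k\ge0$ are dense in the positive reals, and so are the numbers $2^j/3^k$. By compactness of $[1/3,1]$, there is an integer $D\ge1$ with the following property. For every $\beta\in(2/3,1]$, the interval $[\beta/(1+\delta),\beta]$ contains numbers
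$$\lambda=3^j/2^k,\qquad\mu=2^{j'}/3^{k'},\qquad0\le j,k,j',k'\le D.$$
Put $K=\lceil4D\,6^D/\delta\rceil$ and $M=6^{D+K}$.

Let $T$ be optimal. By Lemma 1, we can fix $\beta$ so that the numbers $S_i=f_\beta(T_i)=2^{a_i}3^{b_i}$ satisfy
$$\beta S_i\le u_i,\qquad\sum_i\frac{e_i}{\beta S_i}\le\kappa U_{opt}.\tag{6}$$
Take $\lambda$ and $\mu$ for this $\beta$, and choose $r$ uniformly from $\{D,\dots,D+K-1\}$. For integers $a,b\ge0$ define
$$Q(a,b)=2^a3^b\cdot\begin{cases}1&\text{if }a<r,\ b<r&\text{(region I)},\\ \mu&\text{if }a<r,\ b\ge r&\text{(region II)},\\ \lambda&\text{if }a\ge r&\text{(region III)}.\end{cases}$$
Since $r\ge D$, this is a smooth integer. Let
$$R(a,b)=\gcd\{Q(a',b'):a'\ge a,\ b'\ge b\},\qquad T_i'=R(a_i,b_i).$$

We first show that $T'$ is feasible. Along an edge, neither $a_i$ nor $b_i$ decreases, so the definition of $R$ gives harmonicity. Moreover $T_i'\le Q(a_i,b_i)$. In region I this is at most $6^r\le M\le u_i$, and in the other regions it is at most $\beta S_i\le u_i$.

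We next bound its utilization. We always have $\nu_2(Q(a',b'))\ge a'-D$ and $\nu_3(Q(a',b'))\ge b'-D$. Hence $T_i'\ge S_i/6^D$.

Call $(a,b)$ *good* if neither coordinate lies in $[r-2D,r)$. We claim that $R(a,b)=Q(a,b)$ for a good pair. Let $a'\ge a$ and $b'\ge b$. There are three possibilities.

- Both pairs lie in the same region, and the multiplier does not change.
- The region changes from I to II. Then $b'-b>2D$, and the multiplier changes by the factor $\mu$, whose denominator divides $3^D$.
- The region changes from I or II to III. Then $a'-a>2D$, and the multiplier changes by the factor $\lambda$ or $\lambda/\mu$, whose denominator divides $2^{2D}$.

In each case $Q(a,b)\mid Q(a',b')$, which proves the claim. Thus $T_i'\ge\beta S_i/(1+\delta)$ whenever $(a_i,b_i)$ is good.

A fixed pair fails to be good for at most $4D$ values of $r$. Therefore
$$\mathbb E\left[\frac1{T_i'}\right]\le\frac{1+\delta}{\beta S_i}+\frac{4D}K\cdot\frac{6^D}{S_i}\le\frac{1+2\delta}{\beta S_i}.$$
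Theorem 1 and (6) now give $U_{alg}\le\mathbb E[U(T')]\le(1+2\delta)\kappa U_{opt}\le(\kappa+\varepsilon)U_{opt}$. ∎

With real periods the factor $\beta$ can be used directly. It remains only to find a suitable unit of time.

**Theorem 4.** *For the real version, a deterministic polynomial time algorithm using $n$ minimum cuts finds a feasible assignment of utilization at most $\kappa U_{opt}$.*

*Proof.* The weakly connected components of $G$ can be treated separately, so assume that there is only one. The constant assignment $u_{\min}$ is feasible and has utilization $U_0=\sum_ie_i/u_{\min}$. Put
$$e_{\min}=\min_ie_i,\qquad W=2U_0u_{\max}/e_{\min},\qquad D=n\lceil\log_2W\rceil,\qquad\sigma_i=u_i/6^D.$$
For each $i$, run the algorithm of Section 3 with maximum periods $\lfloor u_j/\sigma_i\rfloor$, and multiply the resulting periods by $\sigma_i$. These maximum periods have polynomial length. They are positive because $6^D\ge W\ge u_{\max}/u_{\min}$. Return the best of the $n$ feasible assignments so obtained.

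It suffices to compare the result with an arbitrary feasible $T$ satisfying $U(T)\le U_0$. By connectivity, all ratios of periods in $T$ are rational. Hence $T_j=\tau m_j$ for a real $\tau>0$ and positive integers $m_j$. By Lemma 1, there is a $\beta$ for which the assignment $T_j'=\tau\beta f_\beta(m_j)$ is feasible and $U(T')\le\kappa U(T)$. Scale $T'$ up by a common factor until $T_i'=u_i$ for some $i$. This preserves both properties.

Since $U(T')\le2U_0$, all periods of $T'$ lie in $[e_{\min}/(2U_0),\,u_{\max}]$. The ratio along each edge is therefore a smooth integer at most $W$. Following an undirected path from $p_i$ to $p_j$ gives $T_j'/T_i'=2^a3^b$ with integers $a,b$ such that $|a|,|b|\le D$. So $T_j'/\sigma_i$ is a smooth integer, and it is at most $\lfloor u_j/\sigma_i\rfloor$. By Theorem 1, run $i$ returns an assignment of utilization at most $U(T')\le\kappa U(T)$. ∎

## 5 Limits on Performance

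We first show that the bounds of Section 4 cannot be reached with a single chain of periods, however it is chosen. This applies in particular to the methods of [2, 5, 12].

**Theorem 5.** *An algorithm whose tail periods are always pairwise harmonic has worst case ratio at least $1/\ln2$. This holds for both integer and real periods, even if $u_{\min}$ is required to exceed any given constant.*

*Proof.* Take $n$ isolated tasks with execution time 1 and maximum periods $n,n+1,\dots,2n-1$. Then $U_{opt}=\sum_{u=n}^{2n-1}1/u$, which tends to $\ln2$.

Consider a feasible pairwise harmonic assignment with largest period $P$. Let $r$ be the number of tasks with $u_i<P$, so that $r\ge P-n$. These tasks have period at most $P/2$, and all others have period at most $P$. The utilization is therefore at least $(n+r)/P\ge1$. ∎

The bound $18/13=36/26$ of Theorem 2 is close to the true ratio of our algorithm.

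**Theorem 6.** *The supremum of $U_{alg}/U_{opt}$ over integer instances is at least $35/26$.*

*Proof.* Take edges $p_1\to p_2$ and $p_1\to p_3$, execution times $1,8,\eta$, and maximum periods $u_2=35$ and $u_3=7$. The assignment $(7,35,7)$ has utilization $13/35+\eta/7$.

In a feasible smooth assignment, either $T_1=6$ and $T_2\le24$, or $T_1\le4$ and $T_2\le32$. In both cases the utilization exceeds $1/2$. Letting $\eta$ tend to 0 proves the theorem. ∎

If $u_{\max}\le4$, every feasible assignment is smooth, and so our algorithm is optimal. Allowing the period 5 already makes the problem hard to approximate.

**Theorem 7.** *There is an $\varepsilon>0$ such that approximating the integer problem within $1+\varepsilon$ is NP-hard, even when all maximum periods lie in $\{2,3,5\}$.*

*Proof.* For some $\varepsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\varepsilon_0$ [1]. Fix a positive rational $\varepsilon\le\min\{1,\varepsilon_0/57\}$.

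Let $H$ be a cubic graph with $N$ vertices and minimum cover size $\tau$. It has $3N/2$ edges, so $\tau\ge N/2$. Components isomorphic to $K_4$ can be solved separately, so assume there are none. By Brooks' theorem, $H$ has a proper 3-coloring, and one can be found in polynomial time [9]. Write it as $c(v)\in\{2,3,5\}$. Create the following tasks.

- For each $c\in\{2,3,5\}$, a tail task $r_c$ with maximum period $c$ and execution time $100N$.
- For each vertex $v$, a producer of $r_{c(v)}$ with execution time $4c(v)/(c(v)-1)$.
- For each edge of $H$, a tail task with maximum period 5 and execution time $\varepsilon$, which consumes from the tasks of both endpoints.

Let $U_*$ be the utilization of the tasks of the first two kinds at their maximum periods. Then
$$U_*=100N\left(\tfrac12+\tfrac13+\tfrac15\right)+\sum_v\frac4{c(v)-1}\le108N\le216\tau.$$
Lowering the period of a vertex task from $c(v)$ to 1 adds exactly 4 to the utilization.

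Given a minimum cover, assign period 1 to its vertices, period $c(v)$ to every other vertex $v$, and period $c$ to $r_c$. Give each edge task the larger of its producers' periods. This is feasible, so
$$U_{opt}\le U_*+4\tau+3\varepsilon\tau\le223\tau.$$

Conversely, any feasible assignment of utilization $U$ yields a cover of size at most $(U-U_*)/4$. If some $r_c$ has period less than $c$, then $U\ge U_*+100N/20=U_*+5N$, and we take all vertices. Otherwise each vertex task has period 1 or $c(v)$. Adjacent vertices cannot both have period greater than 1, since the period of their edge task would be at least 6. The vertices of period 1 thus form a cover of the stated size.

If $U\le(1+\varepsilon)U_{opt}$, then $U-U_*\le4\tau+226\varepsilon\tau$. The cover then has size at most $(1+57\varepsilon)\tau\le(1+\varepsilon_0)\tau$. ∎

## 6 Conclusion

One minimum cut finds the best periods of the form $2^a3^b$ for any acyclic task graph. This lowers the performance ratio for integer periods from 2 to $18/13$, at the price of a longer, though polynomial, running time. The guarantee tends to $1/(2\ln\frac32)$ as the smallest maximum period grows, and $n$ cuts give that guarantee for real periods. Both constants are below the limit $1/\ln2$ for methods that use one chain of periods.

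Several questions remain. The exact worst case ratio of the integer algorithm lies between $35/26$ and $36/26$. The threshold $M$ in Theorem 3 is very large, and we have not tried to reduce it. Finally, Theorem 7 rules out an approximation scheme unless P = NP, but the best ratio achievable in polynomial time is still open.
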